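# Mode Collapse of the Nonparametric Schrödinger Bridge Time Series Generator: Mechanism, Sharp Threshold and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the kernel Schrödinger Bridge Time Series (SBTS) generator produces when the same $M$ training paths are observed on finer and finer grids. For the general-reference estimator of Sheng, Song and Sun, integrated exactly, the answer is a complete loss of diversity: with probability tending to one, independent runs return one and the same training path. Suppose that the data behave near time zero like a fractional Brownian motion of index $\beta$, and that $M\ge3$. Then collapse occurs if and only if $HN^{\beta}\to\infty$, where $H$ is the bandwidth and $N$ is the number of dates. This covers fractional Brownian motion and Black–Scholes data at every fixed bandwidth. The surviving path is chosen by a replicator equation driven by the data. For scalar Brownian data, collapse persists when $M$ grows faster than any power of $\log N$. With infinitely many Gaussian samples, the output collapses to the zero path. Adding kernel noise to the conditioning history removes the effect.

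**Keywords:** generative models, time series, Schrödinger bridge, mode collapse, replicator equation

## 1 Introduction

Synthetic time series are used for stress testing and for training hedging strategies when real trajectories are scarce. The SBTS method of Hamdouche, Henry-Labordère and Pham [7] produces them without fitting a network. It simulates an SDE whose drift is a kernel regression on the whole generated history. Sheng, Song and Sun [16] proved convergence of a regularized version on a fixed observation grid. In their Section 6 they also introduced an estimator for general reference SDEs, and tested it on fractional Brownian motion and Black–Scholes paths.

In those examples the data are continuous paths, and the number of observation dates is the user's choice. This suggests the question studied here: *if the same training paths are observed more often, does the generator still represent all of them?*

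One might expect that, at worst, the generator returns a uniformly chosen training path. Such memorization is known for closed-form diffusion samplers [15], and verbatim copying was observed long ago in nonparametric texture synthesis [5]. Degeneracy of product weights is also classical [9]. These facts say that each run ends up on some training sample. We show that different runs end up on the *same* sample, so that the generated law is asymptotically a point mass.

The available theory does not address this regime. The bounds in [16] are for fixed $N$, and their constants grow exponentially with $N$. Mazhar and Pham [11] obtain sharp rates for the drift with a conditioning window of fixed length. Sun [17] treats sample reuse for a single date. On the grid, the generator is a full-history version of the local bootstrap, whose consistency theory [10, 12] uses a fixed window. Pfohl, Großmann and Jahn [14] do study dense observations, but for population bridge matching, where the transitions between dates remain exact in the absence of endpoint inflation.

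Our contributions are the following.

- For a fixed number $M\ge 3$ of training paths, in any dimension, we prove that collapse occurs exactly when $HN^\beta\to\infty$ (Theorem 4.1). Only the behavior of the data near time zero is constrained. The statement is false for $M=2$.
- For scalar Brownian data we allow $M\to\infty$, with $\log M=o\big((\log(H\sqrt N))^{1/6}\big)$ (Theorem 5.1). For $M=\infty$ we show that the output tends to the zero path (Proposition 5.1).
- We give a one-line modification under which every training path keeps probability exactly $1/M$ (Proposition 5.2).

Several tools are borrowed. The passage to an ODE is the standard method of stochastic approximation [2]. Volume arguments for replicator dynamics appear in [3, 8], and slicing a Gaussian measure along Cameron–Martin directions is the stratification method [4]. The usual way to exclude unstable equilibria is to use the noise of the algorithm [13]. Here that noise must be shown to be irrelevant, so the ties have to be broken by the data. The modification in Proposition 5.2 is the calibration device of noisy ABC [6].

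Section 2 describes the generator, and Section 3 states the assumptions and introduces the limiting equation. Section 4 proves the collapse theorem. Section 5 contains the extensions and the remedy, and Section 6 concludes.

## 2 Preliminaries and notations

### 2.1 Notations

Let $X$ be a continuous $\mathbb R^d$-valued process on $[0,1]$ with $X_0=0$. The training set $\mathcal D=(X^1,\dots,X^M)$ consists of independent copies of $X$, observed at $t_n=n/N$. For a generated sequence $x=(x_1,\dots,x_N)$ we write
$$\|x-X^i\|_N=\max_{n\le N}|x_n-X^i_{t_n}|.$$
For $\ell\in\mathbb R^M$, set $w_i(\ell)=e^{\ell_i}/\sum_je^{\ell_j}$. Then $\|w(\ell)-w(\ell')\|_1\le2\|\ell-\ell'\|_\infty$. The symbol $\mathrm{Cov}_w$ denotes covariance on $\{1,\dots,M\}$ under the weights $w$. Constants $c,C>0$ may change from line to line.

### 2.2 The SBTS generator with a general reference process

Let $q$ be the transition density of the reference SDE $dZ_t=b(t,Z_t)dt+\sigma_t\,dW_t$. As in [16], it may be Brownian, variance exploding or variance preserving. Given a kernel $K$, a bandwidth $H$ and generated values $x_1,\dots,x_n$, define
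$$w^i_n\ \propto\ \prod_{j=1}^nK\Big(\frac{x_j-X^i_{t_j}}H\Big),\qquad\sum_iw_n^i=1. \tag{2.1}$$
On $[t_n,t_{n+1})$, the generator of [16, Section 6] adds to the reference drift the control $\sigma_t\sigma_t^\top\nabla_z\log g_n(t,z)$, where
$$g_n(t,z)=\sum_{i=1}^Mw_n^i\,\frac{q(t_{n+1},X^i_{t_{n+1}}\mid t,z)}{q(t_{n+1},X^i_{t_{n+1}}\mid t_n,x_n)} .\tag{2.2}$$
We integrate this SDE exactly, so no effect below is caused by time stepping.

**Lemma 2.1.** *Given $\mathcal D$ and the past, $x_{n+1}=X^{I_{n+1}}_{t_{n+1}}$, where $I_{n+1}=i$ with probability $w^i_n$.*

*Proof.* The function $g_n$ is space-time harmonic for the reference process, and $g_n(t_n,x_n)=1$. The controlled process is therefore its Doob transform by $g_n$. The transform by the $i$-th ratio in (2.2) is the reference bridge from $x_n$ to $X^i_{t_{n+1}}$. By linearity, the controlled process is the mixture of these bridges with weights $w_n^i$. ∎

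**Remark 2.1.** The law on the grid does not depend on the reference process, which agrees with the robustness reported in [16]. The estimator of [7] has $X^i_{t_n}$ in place of $x_n$ in (2.2). This changes the selection probabilities, and we make no claim about that estimator, nor about the regularized one in [16, Section 3].

## 3 Assumptions and the rescaled weights

Throughout, $N\to\infty$ and $H=H_N\in(0,1]$.

**Assumption 3.1 (Small-time scaling).** There are $\beta\in(0,1)$ and a nonzero matrix $A$ such that, as $\tau\downarrow0$, the process $(\tau^{-\beta}X_{\tau s})_{s\ge0}$ converges in law, locally uniformly, to $AW^\beta$. Here $W^\beta$ has independent fractional Brownian components of Hurst index $\beta$.

**Assumption 3.2 (Kernel).** The kernel $K:\mathbb R^d\to[0,1]$ is even and tends to zero at infinity. For every $\eta>0$, $\sup_{|y|\ge\eta}K(y)<1$. For some $a>0$,
$$-\log K(y)=a|y|^2+O(|y|^3)\qquad\text{near }0 .$$

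**Remark 3.1.** Assumption 3.1 holds for fractional Brownian motion. It holds with $\beta=1/2$ for Itô processes with continuous coefficients and deterministic nonzero initial volatility, such as $S_t-S_0$ in the Black–Scholes model. Assumption 3.2 holds for the Gaussian and quartic kernels used in [16], since normalizing constants cancel in (2.1). It implies
$$1-K(y)\ge c\,(1\wedge|y|^2).\tag{3.1}$$

Set
$$\rho=HN^\beta,\qquad r=(\rho^2/a)^{1/(1+2\beta)},\qquad\tau=r/N,\qquad B^i_s=\tau^{-\beta}X^i_{\tau s}.$$
Then $\tau\to0$ and $a\tau^{2\beta}/H^2=1/r$. One unit of rescaled time contains $r$ dates. If $\rho\to\infty$, the weights change only by order $1/r$ per date, so the random choices $I_n$ average out. This leads to the replicator equation
$$\dot\ell_i(s)=F_i(s,\ell(s)),\qquad F_i(s,\ell)=-\sum_jw_j(\ell)\,|B^i_s-B^j_s|^2,\qquad\ell(0)=0 .\tag{3.2}$$
Its solution is a function of the training set alone. We write $w(s)=w(\ell(s))$.

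## 4 Collapse for a fixed number of training paths

The proof has three parts. We first compare the weights (2.1) with (3.2). We then show that (3.2) gives almost all the weight to one index. Finally, we show that the generator does not abandon such an index.

### 4.1 Comparison with the replicator equation

Let $\lambda^i_n=\sum_{j\le n}\log K((x_j-X^i_{t_j})/H)$, so that $w_n=w(\lambda_n)$.

**Lemma 4.1.** *Let $T,Y\ge1$, $\tau T\le 1$ and $r\ge CY^2$. Suppose that $|B^i_s|\le Y$ on $[0,T]$, and that $|B^i_s-B^i_{s'}|\le\omega$ there whenever $|s-s'|\le1/r$. Then*
$$\mathbb E\Big[\sup_{s\le T}\|\lambda_{\lfloor rs\rfloor}-\ell(s)\|_\infty\,\Big|\,\mathcal D\Big]\le e^{CTY^2}\big(Mr^{-1/2}+\omega\big),\tag{4.1}$$
*where $C$ depends only on $K$.*

*Proof.* By Assumption 3.2,
$$\lambda^i_n-\lambda^i_{n-1}=-r^{-1}|B^i_{n/r}-B^{I_n}_{n/r}|^2+O(Y^3r^{-3/2}).$$
The first term is bounded by $4Y^2/r$. By Lemma 2.1 its conditional mean is $r^{-1}F_i(n/r,\lambda_{n-1})$. Applying Doob's inequality to each coordinate, the expected supremum of the martingale part is at most $CMY^2\sqrt{T/r}$.

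The field $F$ is $CY^2$-Lipschitz in $\ell$ for $\|\cdot\|_\infty$. The solution of (3.2) satisfies the noiseless recursion with error at most $Cr^{-1}(Y\omega+Y^4/r)$ per step. The discrete Gronwall inequality gives (4.1), after absorbing powers of $T$ and $Y$ in the exponential. ∎

### 4.2 The replicator equation selects one path

**Lemma 4.2.** *Let $M\ge3$, and let $B^1,\dots,B^M$ be independent copies of $AW^\beta$. For every $\varepsilon>0$, almost surely there is an $s$ with $\max_iw_i(s)>1-\varepsilon$.*

*Proof.* Let $p$ be the probability that no such $s$ exists. By self-similarity, $p$ is unchanged if $F$ is replaced by $\kappa F$, for any $\kappa>0$. We work with $\kappa F$ on the quotient $E=\mathbb R^M/\mathbb R\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

*Step 1: The undecided states form a null set.* Let $\mathcal N\subset E$ be the closed set of values of $\ell(1)$ for which $\max_iw_i(s)\le1-\varepsilon$ for all $s\ge1$. It depends only on $(B_s)_{s\ge1}$. Put $D(s)=\min_{i\ne j}|B^i_s-B^j_s|^2$. Since $\partial w_j/\partial\ell_i=w_j(\delta_{ij}-w_i)$,
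$$\operatorname{div}F=\sum_{i,j}w_iw_j|B^i_s-B^j_s|^2\ \ge\ (1-\max_iw_i)\,D(s).$$
The divergence on $E$ is the same, because $\mathbf 1$ lies in the kernel of $\partial_\ell F$.

Let $\mathcal N'$ be the intersection of $\mathcal N$ with a ball. By Liouville's formula, its image at time $s$ has volume at least
$$\mathrm{Leb}(\mathcal N')\exp\Big(\kappa\varepsilon\int_1^sD\Big).$$
No point moves by more than $4\kappa s\max_{i,\,u\le s}|B^i_u|^2$ during this time.

Now $\int_0^sD$ has the law of $s^{1+2\beta}\int_0^1D$, and $\int_0^1D>0$ almost surely. Hence, with probability tending to one as $s\to\infty$, the volume factor exceeds $e^s$ while the displacement is at most $s^3$. Almost surely both hold along a sequence $s\to\infty$. This forces $\mathrm{Leb}(\mathcal N)=0$.

*Step 2: The data avoid this set.* Choose $e$ with $Ae\ne0$. Let $h=\chi Ae$, where $\chi\in C_c^\infty(0,1)$ and $\int|h|^2=1$. The function $h$ belongs to the Cameron–Martin space of $AW^\beta$. This follows from the spectral representation, since $\chi(0)=0$ and $\int|\hat\chi(\xi)|^2|\xi|^{1+2\beta}d\xi<\infty$. We can therefore write
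$$B^i=\tilde B^i+\gamma_ih,$$
where $\gamma$ is a nondegenerate Gaussian vector independent of $\tilde B$. The set $\mathcal N$ is determined by $\tilde B$.

Fix $\tilde B$, and consider the $C^1$ map $G_\kappa:\gamma\mapsto\kappa^{-1}\ell(1)\in E$. On $[0,1]$, both $\ell$ and $\partial_\gamma\ell$ are $O(\kappa)$. Thus $DG_\kappa\to DG_0$ pointwise as $\kappa\to0$, where
$$G_0(\gamma)_i=-\int_0^1|B^i_s-\bar B_s|^2ds\quad\text{modulo constants},$$
and a bar denotes the average over $i$. For $b\in\mathbb R^M$ with $\bar b=0$,
$$(DG_0\,b)_i=-2z_ib_i,\qquad z_i=\int_0^1\langle B^i_s-\bar B_s,h_s\rangle\,ds .$$
Suppose that all $z_i\ne0$ and $\sum_i1/z_i\ne0$. If $z_ib_i=c$ for every $i$, then $0=\sum_i b_i=c\sum_i1/z_i$, so $b=0$. Hence $DG_0$ maps onto $E$.

The vector $z$ has a density on the hyperplane $\sum_i z_i=0$. The rational function $\sum_i1/z_i$ is not identically zero there. Indeed, at $(1,\dots,1,1-M)$ it equals $(M-1)-(M-1)^{-1}$, which is nonzero for $M\ge3$. So $DG_0(\gamma)$ is onto almost surely.

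The preimage of a null set under a submersion is null. By Step 1,
$$p\le\mathbb P\big(DG_\kappa(\gamma)\text{ is not onto}\big).$$
The right side tends to zero as $\kappa\to0$. ∎

### 4.3 A leading path is not abandoned

The next estimate holds for arbitrary training paths and is uniform in $M$ and $N$.

**Lemma 4.3.** *Condition on $\mathcal D$ and on the run up to date $n_0$. If $w^i_{n_0}\ge1-\varepsilon$ with $\varepsilon\le1/10$, then for $0<\eta\le1$,*
$$\mathbb P\Big(\max_{n_0<n\le N}|x_n-X^i_{t_n}|\ge\eta H\Big)\le C\varepsilon/\eta^2,$$
*where $C$ depends only on $K$.*

*Proof.* Let $O_n=(1-w^i_n)/w^i_n$, so that $O_{n_0}\le2\varepsilon$. Let $\zeta$ be the first $n\ge n_0$ with $O_n\ge1/4$. Fix $n<\zeta$, and put $k_j=K((X^j_{t_{n+1}}-X^i_{t_{n+1}})/H)$.

If $I_{n+1}=i$, then $O_{n+1}=\sum_{j\ne i}w^j_nk_j/w^i_n$. If $I_{n+1}=j\ne i$, then $O_{n+1}\le O_n/k_j$. In the latter case, treating $k_j\ge1/2$ and $k_j<1/2$ separately gives
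$$O_{n+1}\wedge\tfrac14\le O_n+\tfrac12(1-k_j).$$
Since $(1-w_n^i)(1+O_n)=O_n$, averaging over $I_{n+1}$ yields
$$\mathbb E\big[O_{n+1}\wedge\tfrac14\,\big|\,\text{past}\big]\le O_n-\tfrac12\sum_jw^j_n(1-k_j).$$
Optional stopping gives $\mathbb P(\zeta\le N)\le8\varepsilon$ and
$$\mathbb E\sum_{n_0<n\le\zeta\wedge N}\Big(1-K\Big(\frac{x_n-X^i_{t_n}}H\Big)\Big)\le4\varepsilon .$$
The claim follows from (3.1) and Markov's inequality. ∎

### 4.4 The collapse theorem

Let $i_N$ be the smallest index minimizing $\mathbb E[\,1\wedge H^{-1}\|x-X^i\|_N\mid\mathcal D\,]$. It is a function of the observed training set, and does not depend on the run.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and fix $M\ge3$.*

1. *If $HN^\beta\to\infty$, then $H^{-1}\|x-X^{i_N}\|_N\to0$ in probability.*
2. *If $HN^\beta\to0$, then $H^{-1}\|x-X^{I_1}\|_N\to0$ in probability. Here $I_1$ is uniform on $\{1,\dots,M\}$ and independent of $\mathcal D$.*
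3. *If $HN^\beta\not\to\infty$, then no $\mathcal D$-measurable indices $j_N$ satisfy $\|x-X^{j_N}\|_N\to0$ in probability.*

*Proof. Step 1: Collapse.* Fix $\varepsilon\le1/30$. By Lemma 4.2 there are $T,Y\geq 1$ such that, for the limiting paths, the following event has probability greater than $1-\varepsilon$:
$$\max_{j,\,s\le T}|B^j_s|<Y,\qquad w_i(s)>1-\varepsilon\ \text{ for some }i\text{ and some }s\le T.\tag{4.2}$$
This event is open in path space. By Assumption 3.1, it has probability greater than $1-\varepsilon$ for the rescaled data when $N$ is large. Moreover $r\to\infty$, and the modulus $\omega$ tends to zero in probability by tightness. So the right side of (4.1) is at most $\varepsilon^2$ with probability tending to one.

For such a training set, take $i$ and $s$ from (4.2), and let $n_0=\lfloor rs\rfloor$. By Lemma 4.1, $w^i_{n_0}\ge1-3\varepsilon$ with conditional probability at least $1-\varepsilon$. Lemma 4.3 then controls all later dates. For $n\le n_0$,
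$$|x_n-X^i_{t_n}|\le2Y\tau^\beta=2YH/\sqrt{ar}=o(H).$$
The index $i$ depends only on $\mathcal D$, so $i_N$ does at least as well. Therefore
$$\limsup_N\ \mathbb E\big[1\wedge H^{-1}\|x-X^{i_N}\|_N\big]\le\eta+C\varepsilon/\eta^2 .$$
Let $\varepsilon\to0$ and then $\eta\to0$.

*Step 2: Absence of collapse.* Choose $R$ with $M\sup_{|y|\ge R}K(y)\le\varepsilon$, and let
$$\mathcal S=\Big\{\min_{i\ne j}|X^i_{t_1}-X^j_{t_1}|>RH\Big\}.$$
On $\mathcal S$ we have $w^{I_1}_1\ge1-\varepsilon$, so Lemma 4.3 gives
$$\mathbb P\big(\|x-X^{I_1}\|_N\ge\eta H\mid\mathcal D\big)\le C\varepsilon/\eta^2 .\tag{4.3}$$
The variable $N^\beta X_{t_1}$ converges in law to $AW^\beta_1$. Hence $\mathbb P(\mathcal S)\to1$ if $\rho\to0$, which proves part 2.

If $\rho$ is bounded along a subsequence, then along it $\liminf\mathbb P(\mathcal S)>0$ and $H\to0$. The training paths are almost surely distinct by Assumption 3.1, so their mutual distances on the grid have positive limits. Take $\eta=1$ and $C\varepsilon\le1/3$ in (4.3). On $\mathcal S$, with conditional probability at least $1/3$, the output is within $H$ of a training path other than $X^{j_N}$. This proves part 3. ∎

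**Remark 4.1.** For $M=2$, the law of $(I_n)$ is invariant under exchanging the two labels, whatever the data. No collapse is then possible. The degeneracy appears in Lemma 4.2 as the identity $1/z_1+1/z_2=0$.

**Remark 4.2.** The fractional Brownian experiment in [16] has $\beta=0.2$, $N=60$ and $H=0.05$, so $\rho\approx0.11$. It is not in the collapse regime. At the same bandwidth, standard Brownian data reach $\rho=1$ at $N=400$.

## 5 Further extension

### 5.1 A growing number of training paths

**Theorem 5.1.** *Let $X$ be a standard scalar Brownian motion, and let Assumption 3.2 hold. Suppose that $\rho=H\sqrt N\to\infty$, $M=M_N\ge3$ and*
$$\log M=o\big((\log\rho)^{1/6}\big).$$
*Then $H^{-1}\|x-X^{i_N}\|_N\to0$ in probability.*

For example, take $H=N^{-1/4}$ and $M=\lceil\exp((\log N)^{1/7})\rceil$. The bandwidth tends to zero and the sample size tends to infinity, yet the generated law is asymptotically a point mass.

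The volume argument of Lemma 4.2 deteriorates with the dimension $M$. We replace it by one-dimensional perturbations of the data. Put
$$m=\sum_iw_iB^i,\qquad y_i=B^i-m,\qquad V=\sum_iw_iy_i^2 .$$
Modulo constants, (3.2) reads $\dot\ell_i=-y_i^2$, and we use this form.

Fix $\varepsilon\in(0,1/2)$ and let $M\to\infty$. Set
$$L=\log M,\qquad T=C_0L^{5/2},\qquad Y=3\sqrt{TL},\qquad\delta=10^{-3}L^{-1/2},\qquad\omega_0=10\sqrt{L\delta},$$
where $C_0$ will be chosen below. We write $\tilde O(z)$ for a quantity bounded by $zL^C$ when $M$ is large. Let $\mathcal G$ be the event that, on $[0,T+1]$, every $B^i$ satisfies the following:

- it is bounded by $Y$;
- it oscillates by at most $\omega_0$ over intervals of length $\delta$;
- it oscillates by at most $L\sqrt\Delta$ over intervals of length $\Delta\in\{M^{-20},M^{-200},M^{-400}\}$.

Gaussian tail bounds give $\mathbb P(\mathcal G)\to1$. On $\mathcal G$ we have $|\frac d{ds}\log w_i|\le4Y^2$.

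Call a time *rich* if the third largest weight at that time is at least $M^{-3}$. Let $(\mathcal F_s)$ be the filtration of $B$. The next lemma says that, after a rich time, the data randomize $\ell$ in any prescribed direction.

**Lemma 5.1.** *Fix $s\le T$ and an $\mathcal F_s$-measurable vector $v$, with $\|v\|_\infty\le Y$ on $\mathcal G$. Put $s'=s+M^{-20}+M^{-200}$, $s''=s'+M^{-400}$ and $\theta=M^{-770}/4$. One can write $B=\tilde B+\gamma h$, where $h$ is $\mathcal F_{s'}$-measurable and supported in $[s',s'']$, and $\gamma\sim\mathcal N(0,1)$ is independent of $\tilde B$, with the following property.*

*On $\mathcal G\cap\{s\text{ is rich}\}$, outside an event of probability $O(M^{-4})$, we have $|\gamma|\le L$, and with $\tilde B$ held fixed,*
$$\partial_\gamma\ell(s'')=\theta\,\big(v+O(M^{-1})\big)\quad\text{modulo constants, for all }|\gamma|\le L. \tag{5.1}$$

*Proof.* Over a time $\Delta$ from the list above, positions change by $\tilde O(\sqrt\Delta)$, and weights change by a factor $1+\tilde O(\Delta)$.

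*Step 1.* During $[s,s+M^{-20}]$, each $y_i$ changes by a conditionally Gaussian variable plus $\tilde O(M^{-20})$. The standard deviation is at least $(1-w_i)M^{-10}\ge M^{-13}$. Outside an event of probability $O(M^{-4})$, we therefore end with $\min_i|y_i|\ge M^{-18}$. Likewise, the three paths that were heaviest at time $s$ end at mutual distances at least $M^{-18}$.

*Step 2.* Let $\Phi=\sum_iw_i/y_i$. With the weights fixed,
$$\frac{\partial\Phi}{\partial B^j}=w_j\Big(\sum_iw_iy_i^{-2}-y_j^{-2}\Big).$$
Two of the three heaviest paths lie on the same side of $m$. Their values of $y^{-2}$ differ by at least $2M^{-18}/(2Y)^3$. So one partial derivative has modulus at least $M^{-22}$.

During the next $M^{-200}$ units of time, $\Phi$ changes by a conditionally Gaussian variable of standard deviation at least $M^{-122}$. The Taylor remainder is $\tilde O(M^{54-200})$. Outside a further event of probability $O(M^{-4})$, at time $s'$ we have
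$$|\Phi|\ge M^{-126},\qquad\min_i|y_i|\ge M^{-18}/2 .$$

*Step 3.* At time $s'$, choose $c$ so that $\sum_iw_i(v_i+c)/y_i=0$, and let $b_i=-(v_i+c)/(2y_i)$. Then $|b|\le M^{163}$. Add a multiple of $\mathbf 1$ to $b$ so that $|b|=M^{170}$. We still have
$$-2y_i\Big(b_i-\sum_jw_jb_j\Big)=v_i+c.$$
If this construction is not available at time $s'$, take $b=\mathbf 1$.

Let $\psi$ be the tent function on $[s',s'']$ with $\int\dot\psi^2=1$, so that $\int\psi=M^{-600}/4$. Set
$$h=\psi\,b/|b|,\qquad\gamma=\sum_i\int\dot h^i\,dB^i,\qquad\tilde B=B-\gamma h .$$
Given $\mathcal F_{s'}$, the variable $\gamma$ is standard normal and independent of $\tilde B$. Also $\mathbb P(|\gamma|>L)=O(M^{-4})$. Varying $\gamma$ in $[-L,L]$ moves the paths by $\tilde O(M^{-200})$.

The derivative $f=\partial_\gamma\ell$ solves
$$\dot f_i=-2y_i\Big(h^i-\sum_jw_jh^j-\mathrm{Cov}_w(B,f)\Big),\qquad f(s')=0 .$$
Freezing the coefficients at $s'$ gives $f_i(s'')=\theta(v_i+c)+\tilde O(M^{-800})$, which implies (5.1). ∎

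We use this perturbation to bound $\int V$ in two situations.

**Lemma 5.2.** *There is $C_1=C_1(\varepsilon)$, independent of $C_0$, such that the following holds for large $M$ and each fixed $s\le T$. Each of the two events below, intersected with $\mathcal G\cap\{s\text{ is rich}\}$, has probability $O(M^{-2})$.*

*(a) $\int_s^{s+\delta}V>C_1L$.*

*(b) Label the two heaviest paths at time $s$ by $1,2$. For some $t\le T$ we have $\int_s^t(B^1-B^2)^2>C_1L$, while throughout $[s,t]$*
$$w_1,w_2\ge\varepsilon/2,\qquad w_j\le2M^{-3}\quad(j\ge3).\tag{5.2}$$

*Proof.* By Lemma 5.1, it suffices to fix $\tilde B$, assume (5.1), and show that the offending $\gamma\in[-L,L]$ have Lebesgue measure $O(M^{-2})$. The interval $[s,s'']$ contributes less than $1$ to either integral.

*(a)* Take $v=B_s$. For $t\in[s'',s+\delta]$, put
$$f=\partial_\gamma\ell,\qquad u(t)=\theta+2\int_{s''}^t\partial_\gamma m,\qquad\bar u(t)=\theta+\int_{s''}^t|\dot u| .$$
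Then $\dot f=\dot u\,B$ modulo constants, and $\dot u=2\,\mathrm{Cov}_w(B,f)$. By (5.1), $f(t)$ differs from $u(t)B_t$, modulo constants, by at most $2\omega_0\bar u(t)$ in $\|\cdot\|_\infty$. As long as $\bar u\le2u$, it follows that
$$\dot u\ge2uV-4\omega_0\bar u\sqrt V\ge u\,(V-16\omega_0^2).$$
Since $\omega_0^2\delta=10^{-4}$, this gives $\bar u-u=2\int(\dot u)^-\le32\omega_0^2\delta\,\bar u<\bar u/4$. So the condition $\bar u\le2u$ never fails, and
$$u(s+\delta)\ge\frac\theta2\exp\Big(\int_{s''}^{s+\delta}V\Big).$$
On the other hand, $u(s+\delta)$ is the $\gamma$-derivative of $\theta\gamma+2\int_{s''}^{s+\delta}m$, which is $\tilde O(1)$. Integrating in $\gamma$,
$$\int_{-L}^L\exp\Big(\int_{s''}^{s+\delta}V\Big)d\gamma\le M^{771}.$$
Markov's inequality proves the claim for (a).

*(b)* Take $v=(1,0,\dots,0)$. Let $t^*$ be the first time at which $\int_{s''}^{t^*}(B^1-B^2)^2=C_1L-1$. It does not depend on $\gamma$, and we may assume $t^*\le T$.

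Suppose that two values $\gamma<\gamma'$ both give (5.2) on $[s'',t^*]$. Let $f$ be the difference of the two solutions, normalized by $f_2=0$. By (5.1),
$$f(s'')=\theta(\gamma'-\gamma)\big(v+O(M^{-1})\big).$$
Afterwards $\dot f_i=2(B^i-B^2)(m'-m)$, where $m$ and $m'$ are the two weighted means.

The difference $m'-m$ is the average of $\mathrm{Cov}_w(B,f)$ along the segment joining the two vectors of log-weights. The bounds on ratios of weights implied by (5.2) persist along that segment. Hence
$$m'-m=k(t)\,(B^1-B^2)f_1+\tilde O(M^{-2})\|f\|_\infty,\qquad c\varepsilon\le k(t)\le1 .$$
Integrating the equations for all the $f_i$ gives $\|f(t)\|_\infty\le\tilde O(1)\sup_{[s'',t]}|f_1|$. Therefore the function
$$\phi(t)=f_1(t)\exp\Big(-2\int_{s''}^tk\,(B^1-B^2)^2\Big)$$
satisfies $|\dot\phi(t)|\le\tilde O(M^{-2})\sup_{[s'',t]}|\phi|$. It stays above $\phi(s'')/2$, so
$$f_1(t^*)\ge\tfrac14\theta(\gamma'-\gamma)\,e^{2c\varepsilon(C_1L-1)} .$$
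But (5.2) gives $|f_1|\le2\log(2/\varepsilon)$. For $C_1$ large this forces $\gamma'-\gamma\le M^{-2}$. ∎

**Lemma 5.3.** *If $C_0=C_0(\varepsilon)$ is large enough, then with probability tending to one as $M\to\infty$, there is $s\le T$ with $\max_iw_i(s)>1-\varepsilon$.*

*Proof.* The Cameron–Martin formula $\mathbb E\exp(-\frac{\mu^2}2\int_0^TW^2)=(\cosh\mu T)^{-1/2}$ and Chernoff's bound give
$$\mathbb P\Big(\int_0^TW^2\le z\Big)\le\sqrt2\,e^{-T^2/(8z)}.$$
Hence, with probability tending to one,
$$\int_0^T(B^i-B^j)^2\ge\frac{T^2}{12L}\qquad\text{for all }i\ne j.\tag{5.3}$$
By a union bound, we may also assume that $\mathcal G$ holds, and that neither event of Lemma 5.2 occurs at any rich time of the mesh $M^{-1}\mathbb Z\cap[0,T]$. Suppose that $\max_iw_i\le1-\varepsilon$ on $[0,T]$.

*Step 1: Lower bound on $\int V$.* Since $\frac d{ds}\log\sum_ie^{\ell_i}=-V$,
$$w_i(T)=\frac1M\exp\Big(\int_0^T(V-y_i^2)\Big).$$
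Two weights are at least $\varepsilon/M$ at time $T$. Both indices satisfy $\int_0^Ty_i^2\le\int_0^TV+\log(1/\varepsilon)$. By (5.3),
$$\int_0^TV\ge\frac{T^2}{48L}-\log\frac1\varepsilon.\tag{5.4}$$

*Step 2: Upper bound on $\int V$.* Divide $[0,T]$ into at most $2T/\delta$ intervals of length at most $\delta$, each starting on the mesh. Let $J$ be one of them. Let $s_1$ be its first rich mesh time, or its right endpoint if there is none. By Lemma 5.2(a), the part of $J$ after $s_1$ contributes at most $C_1L$.

If the part before $s_1$ is nonempty, let $s_0$ be the last rich mesh time before $J$. It exists because time $0$ is rich. Weights change by a factor less than $2$ in one mesh step, so the third largest weight is at most $2M^{-3}$ on $[s_0,s_1]$. The two largest are then at least $\varepsilon/2$, and by continuity they belong to the same two indices throughout.

Thus (5.2) holds on $[s_0,s_1]$, and there $V\le(B^1-B^2)^2+\tilde O(M^{-2})$. By Lemma 5.2(b), this part contributes at most $C_1L+1$. Altogether,
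$$\int_0^TV\le C(\varepsilon)\,TL^{3/2},$$
with $C(\varepsilon)$ independent of $C_0$. This contradicts (5.4) when $C_0$ is large. ∎

*Proof of Theorem 5.1.* By passing to subsequences and using Theorem 4.1, we may assume that $M\to\infty$. Here $r=\rho/\sqrt a$ and $\tau\le C/\rho$, so $\tau(T+1)\le1$ for large $N$. The rescaled paths are standard Brownian motions, and their modulus in Lemma 4.1 satisfies $\omega\le r^{-1/3}$ with probability tending to one.

Since $TY^2=9C_0^2L^6=o(\log r)$ and $M=r^{o(1)}$, the right side of (4.1) tends to zero. So does $Y/\sqrt r$. Step 1 of the proof of Theorem 4.1 now applies, with Lemma 5.3 supplying (4.2). ∎

### 5.2 Infinitely many samples

In the population generator, $x_{n+1}$ is drawn from the law of $X_{t_{n+1}}$ reweighted by $\prod_{j\le n}K((x_j-X_{t_j})/H)$.

**Proposition 5.1.** *Let $X$ be a scalar fractional Brownian motion of index $\beta$, and let $K(y)=e^{-y^2/2}$. If $HN^\beta\to\infty$, the population generator satisfies $\mathbb E\max_{n\le N}|x_n|\to0$.*

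*Proof.* Let $U_n=X_{t_n}+H\xi_n$, with independent standard normal $\xi_n$. The reweighted law is the conditional law of $X_{t_{n+1}}$ given $U_{1:n}=x_{1:n}$. Denote its variance by $P_{n+1}$.

The sequences $x$ and $U$ obey the same linear prediction recursion. Their independent Gaussian innovations have variances $P_n$ and $P_n+H^2$, respectively. Hence
$$\mathrm{Cov}(x)\preceq H^{-2}\max_nP_n\ \mathrm{Cov}(U).$$
Predict $X_{t_n}$ by the average of the previous $k$ observations, or by $0$ if $n\le k$. This shows that $P_n\le H^2/k+(k/N)^{2\beta}$. Taking $k=\lceil r\rceil$ gives $P_n\le CH^2/r$. By Anderson's inequality,
$$\mathbb E\max_n|x_n|\le Cr^{-1/2}\big(1+H\sqrt{\log N}\big).$$
This tends to zero, because $r\to\infty$ and $Hr^{-1/2}\le CN^{-\beta/(1+2\beta)}$. ∎

### 5.3 A remedy

The weights (2.1) are the posterior probabilities for a training path observed with kernel-distributed noise. The generated history contains no such noise. Restoring it, as in noisy ABC [6], makes the weights martingales.

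**Proposition 5.2.** *Let $K$ be integrable. In (2.1), replace $x_j$ by $U_j=x_j+H\xi_j$, where the $\xi_j$ are independent with density proportional to $K$. Then, for every training set and all $M,N,H$,*
$$\mathbb P(I_n=i\mid\mathcal D)=1/M\qquad\text{for all }i,n .$$
*If $K$ is supported in the unit ball, the output can be coupled with a uniform index $J$ so that $\|x-X^J\|_N\le2H$.*

*Proof.* Let $K_H$ be the density of $H\xi_1$. Given $U_{1:n}$, the variable $U_{n+1}$ has density $\sum_iw^i_nK_H(\cdot-X^i_{t_{n+1}})$. These densities telescope, so $U_{1:N}$ has density
$$\frac1M\sum_i\prod_{j\le N}K_H(u_j-X^i_{t_j}).$$
Draw $J$ from $w_N$. Then $J$ is uniform, and $w_n$ is its conditional law given $U_{1:n}$. Hence $\mathbb E[w^i_n\mid\mathcal D]=1/M$. In the compactly supported case, both $x_n$ and $X^J_{t_n}$ lie within $H$ of $U_n$. ∎

The modification preserves the diversity of the training set. It does not by itself create new paths.

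## 6 Conclusion and future work

For a fixed training set of at least three paths, the general-reference SBTS generator resamples uniformly when the bandwidth is much smaller than an increment of the data. It returns a single path when the bandwidth is much larger. Refining the grid at a fixed bandwidth always leads to the second regime. Each output is then close to a real training path, so the failure is best detected by comparing outputs with one another.

Two questions remain open. The first is the range of sample sizes between Theorem 5.1 and Proposition 5.1, in particular $M$ polynomial in $N$. The second is the effect of a fixed number of Euler steps per date, which changes the selection rule of Lemma 2.1 and is not covered by our proofs.
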